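\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{definition}[theorem]{\sc Definition}

\begin{document}

\title{Constant-factor Optimality of the Knowledge-Gradient Policy without Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian ranking and selection with independent normal priors and a common noise variance, and compare the knowledge-gradient (KG) policy with the optimal adaptive policy at the same budget $N$. Existing bounds on the ratio of their values assume forms of submodularity that this model generally lacks. We remove the assumption. If the prior means are equal, KG obtains a universal constant fraction of the optimal value of information, whatever the budget, the number of alternatives, the prior variances and the noise level. For arbitrary nonnegative prior means, it earns at least a fraction $c\max\{(1+\log\kappa)^{-1/2},N^{-1/4}\}$ of the optimal expected reward, where $\kappa$ is at most the largest ratio of two prior variances. Both exponents are best possible. For identical priors, the ratio tends to one as the number of alternatives and the effective budget grow, at any relative speed. The constant-factor guarantee fails for unequal noise variances and for correlated beliefs.
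\end{abstract}

\section{Introduction}

We consider a decision maker who may take $N$ noisy measurements of $M$ alternatives and must then select one of them. The aim is to maximize the expected value of the selected alternative. The optimal policy solves a dynamic program whose dimension grows with $M$, so simpler rules are used in practice. A prominent one is the knowledge-gradient (KG) policy, which takes the measurement that would be best if it were the last. The question of this paper is how much is lost by looking only one step ahead.

Gupta and Miescke introduced the policy \cite{GM96}. Frazier, Powell and Dayanik proved that it is optimal when $N=1$, when $M=2$ and in the limit $N\to\infty$, and gave an additive bound on its suboptimality \cite{FPD08}. They later extended it to correlated beliefs \cite{FPD09}. Ryzhov found its limiting sampling proportions \cite{R16}. Li and Gao bounded its error probability and simple regret for a fixed vector of true means, after a random time or with an added initial sampling stage \cite{LG22}. None of these results bounds the ratio between KG and the optimal policy at a general budget.

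Wang and Powell took up that ratio \cite{WP}. Using the theory of greedy submodular maximization \cite{NWF78,GK11}, they obtained the factor $1-1/e$ under adaptive submodularity. They also showed that adaptive submodularity fails for every independent normal prior. Their second bound concerns a surrogate objective, the prior-value, and assumes that the value of information is submodular. They verified this for two alternatives with equal prior means, where KG is already known to be optimal. The obstacle in general is that the value of information need not be concave in the number of measurements \cite{FP10}. Under heavy noise, one measurement can be almost worthless although many measurements of the same alternative are valuable.

A related literature studies budgeted learning. For independent alternatives with nonnegative rewards, Guha and Munagala gave a $1/3$-approximation \cite{GM13}, which Guha recently improved to $0.43$ \cite{G26}. Their policies are built from a linear programming relaxation for a given budget, and their analyses do not apply to KG. Li, Fan and Hong \cite{LFH23} and Bayati et al.\ \cite{BHJK20} showed that sampling the best current estimate works well when there are many alternatives, for other objectives.

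Our main contribution is a finite-time comparison of the unmodified KG policy with the optimal adaptive policy, for the true objective and without submodularity. For independent normal priors with nonnegative means and a common noise variance, Theorem~\ref{main} shows that the expected rewards satisfy
\[
J^{\KG}\ \ge\ c\,\max\big\{(1+\log\kappa)^{-1/2},\,N^{-1/4}\big\}\,J^* .
\]
Here $c>0$ is a universal constant, and $\kappa\ge1$ is the largest factor by which the prior variance of an alternative exceeds that of an alternative with a higher prior mean. Thus $\kappa=1$ if the prior means are equal or if the prior variances are equal. With equal means, the same constant fraction is obtained of the value of information itself. Since KG does not use $N$, it meets these guarantees at all budgets simultaneously. We do not optimize $c$, and we do not claim the value $1-1/e$. For identical priors, however, we prove that the ratio tends to $1$ in large problems (Theorem~\ref{iid}). We also show that the exponents $1/2$ and $1/4$ cannot be improved and that none of the three hypotheses can be dropped.

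This paper has five further sections. Section 2 gives the model, and Section 3 collects properties of the KG policy. Section 4 proves the guarantees, Section 5 shows their limits, and Section 6 concludes. The longer proofs are in the appendix.

\section{Ranking and Selection Problems}

There are $M\ge2$ alternatives with independent unknown means $\mu_x\sim\mathcal N(\theta_x^0,\sigma_x^2)$, numbered so that $\sigma_1\ge\dots\ge\sigma_M>0$. A measurement of $x$ returns $\mu_x$ plus independent $\mathcal N(0,\sigma_W^2)$ noise. We choose units so that $\sigma_W=1$.

Let $\mathcal F^n$ be the information available after $n$ measurements. Let $\theta^n_x$ and $\beta^n_x$ be the posterior mean and precision of $\mu_x$, so that $\beta_x^0=\sigma_x^{-2}$. If $x^n=x$ is measured at time $n$, only the belief about $x$ changes:
\[
\theta_x^{n+1}=\theta_x^n+s(\beta_x^n)Z^{n+1},\qquad \beta_x^{n+1}=\beta_x^n+1,\qquad s(\beta)=\frac1{\sqrt{\beta(\beta+1)}},
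\]
where $Z^{n+1}$ is standard normal given $\mathcal F^n$. We call $s_x^n=s(\beta_x^n)$ the \emph{step} of $x$. Note that $1/(\beta+1)\le s(\beta)\le1/\beta$.

Let $Y^n=\max_x\theta_x^n$. With budget $N\ge1$, the expected reward of a policy $\pi$ and its value of information are
\[
J^\pi=\E\,Y^N,\qquad V^\pi=J^\pi-Y^0 .
\]
Their suprema over all adaptive policies are $J^*$ and $V^*$. The quantity $J^\pi$ is called $f_{\rm avg}(\pi)$ in \cite{WP}. Since $Y^N-Y^0\le\|\theta^N-\theta^0\|_2$, every policy satisfies
\begin{equation}\label{l2}
V^\pi\le\Big(\E\sum_{n<N}(s^n_{x^n})^2\Big)^{1/2}.
\end{equation}

\begin{definition}[Inversion ratio]
The inversion ratio of the prior is
\[
\kappa=\max\big(\{1\}\cup\{\sigma_x^2/\sigma_y^2:\ \theta_x^0<\theta_y^0\}\big).
\]
We write $K=1+\log\kappa$.
\end{definition}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $Z$ is standard normal. We omit the time index when it is clear.

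\section{Knowledge Gradient}

Let $Y_{-x}=\max_{y\ne x}\theta_y$. The \emph{gap} of $x$ is $\Delta_x=|\theta_x-Y_{-x}|$, and its \emph{score} is $z_x=\Delta_x/s_x$. Measuring $x$ raises $Y$ in expectation by
\[
\nu_x=\E(s_xZ-\Delta_x)^+=s_xf(-z_x),\qquad f(z)=z\Phi(z)+\phi(z),
\]
where $\Phi$ and $\phi$ are the standard normal distribution function and density \cite{FPD08}. The KG policy measures a maximizer of $\nu_x$, with ties broken arbitrarily. The value $\nu_x$ increases strictly with the step and decreases with the gap. Under any policy, $Y^n$ is a submartingale and $V^\pi=\E\sum_{n<N}\nu^n_{x^n}$.

For $z\ge0$ we have $f(-z)=\phi(z)\int_0^\infty te^{-zt-t^2/2}\,dt$. Hence
\begin{equation}\label{ftail}
e^{z^2/2}f(-z)\ \text{ is decreasing in $z\ge0$ and lies between }\ \frac{c}{1+z^2}\ \text{ and }\ 1 .
\end{equation}
Given $Z>z\ge0$, the overshoot $Z-z$ has density proportional to $e^{-zt}\phi(t)$, so it is stochastically smaller than $|Z|$. Its mean $f(-z)/\Phi(-z)$ is therefore below $1$. Since $f'=\Phi$, this gives
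\begin{equation}\label{fexp}
f(-z-t)\le e^{-t}f(-z),\qquad z,t\ge0 .
\end{equation}

Call an alternative \emph{top} if its posterior mean is at least the second largest entry of $\theta$. There are at least two top alternatives, and they all have the smallest gap.

\begin{lemma}\label{basic}
Suppose that KG measures $x$, and let $y$ be any alternative.
\begin{enumerate}
\item[(a)] $z_x\le z_y+\log^+(\beta_y/\beta_x)$.
\item[(b)] If $y$ is top, then $\beta_y\ge\beta_x$.
\item[(c)] $\E[\Delta_y^{n+1}\mid\mathcal F^n]\le\Delta_y^n+2\nu_x^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $z_x>z_y$, then \eqref{fexp} and $\nu_x\ge\nu_y$ give $e^{z_y-z_x}\ge s_y/s_x\ge\min(1,\beta_x/\beta_y)$.
(b) We have $\Delta_y\le\Delta_x$, so $s_y>s_x$ would give $\nu_y>\nu_x$.
(c) Write $\Delta_y=2Y-\theta_y-Y_{-y}$. Here $\theta_y$ is a martingale and $Y_{-y}$ is a submartingale.
\end{proof}

If the prior means are nonnegative, then $\Delta^0_y\le Y^0$. Part (c) and optional stopping give the first of the following bounds, and comparison with a single measurement of alternative $1$ gives the second:
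\begin{equation}\label{maximal}
\Prob\Big(\max_{n\le N}\Delta_y^n>h\Big)\le\frac{2J^{\KG}}h\quad(h>0),\qquad\quad J^{\KG}\ge f(0)\,s(\beta_1^0).
\end{equation}

\section{Finite-time Analysis of the Knowledge Gradient Policy}

The argument runs as follows. If KG earns little, then by \eqref{maximal} most gaps stay small, and so KG only takes measurements of small score. We show in Section~\ref{duration} that this cannot go on for long. In Section~\ref{guarantee} we deduce that KG earns nearly as much as the upper bound of Section~\ref{optimal} allows. Section~\ref{identical} treats identical priors.

\subsection{The Value of the Optimal Policy}\label{optimal}

About $b_k=\max(1,\beta_k^0)$ measurements are needed to halve the variance of alternative $k$. Define
\[
m_k=\min(k,N/b_k),\qquad H_k=\sigma_k\sqrt{\log(1+m_k)},\qquad H=\max_{k\le M}H_k .
\]
For $N=\infty$, $H$ is the classical order of the expected maximum of independent centered normal variables. The proof of the next bound is in Appendix~\ref{Aopt}.

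\begin{proposition}\label{opt}
For every independent normal prior, $V^*\le CH$.
\end{proposition}

\subsection{The Duration of Close Comparisons}\label{duration}

By the precision, step and score of a measurement we mean those of the measured alternative just before it is measured.

\begin{definition}[Paused KG process]
In each of finitely many periods, a paused KG process either does nothing or measures a maximizer of $\nu_x$. The choice may depend on any past information, provided that $Z^{n+1}$ is standard normal given that information.
\end{definition}

The next lemma takes the place of submodularity. Its bound does not depend on the number of alternatives, their means, or the number of periods.

\begin{lemma}\label{key}
Let $B\ge2$ and $\ell\ge2$. Consider a paused KG process in which all initial precisions are at least $B$ and every measurement has score at most $\ell$. Let $Q$ be the expected sum of the squared steps of its measurements. Then
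\[
Q\le C(\ell/B)^2e^{C\ell^2/B}.
\]
\end{lemma}

The idea is that the smallest score moves like a reflected random walk, which switching between alternatives can only help to keep low. If it stays below $\ell$, it must visit zero at a definite rate, and each visit produces value. The value then grows linearly in $Q$, whereas \eqref{l2} bounds it by $\sqrt Q$. The proof makes this precise through a discrete analogue of Tanaka's formula.

\begin{proof}
Let $\lambda=A(1/\ell+\ell/B)$, where the universal constant $A\ge4$ is fixed in Step 3. Then $\ell/B\le\lambda/4$ and $\lambda^2\ge4A^2/B$. With the convention $\max\emptyset=0$, define
\[
G_u=\max\{e^{-\lambda z_y}:\beta_y\le u\},\qquad \Psi=\int_B^\infty G_u\,u^{-3}\,du\ \in[0,B^{-2}].
\]
Consider a measurement of $x$ with precision $\beta$, step $s$, score $z$ and value $\nu$. Primes denote quantities after it. In Steps 1 and 2, expectations are conditional on the past, constants do not depend on $A$, and $\varepsilon_u$ stands for $C\lambda e^{C\lambda^2}u\nu$.

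\emph{Step 1: single alternatives.} If $y\ne x$ and $\beta_y\le u$, then $1/s_y\le2u$. Jensen's inequality and Lemma~\ref{basic}(c) give
\begin{equation}\label{other}
\E e^{-\lambda z_y'}\ge e^{-\lambda z_y-4\lambda u\nu}\ge e^{-\lambda z_y}-\varepsilon_u .
\end{equation}
For $x$ itself, $z_x'=\rho|z-Z|$, where $Z=\pm Z^{n+1}$ and $1\le\rho=\sqrt{1+2/\beta}\le1+1/\beta$. Put $\gamma=\rho\lambda$. We use the identity
\[
e^{-\gamma|z-Z|}=e^{-\gamma(z-Z)}-2\sinh\big(\gamma(Z-z)^+\big).
\]
The density proportional to $te^{-zt-t^2/2}$ on $t>0$ is stochastically smaller than the density $te^{-t^2/2}$. Therefore
\[
\E\sinh\big(\gamma(Z-z)^+\big)\le\gamma\int_0^\infty te^{\gamma t}\phi(z+t)\,dt\le\gamma f(-z)\int_0^\infty te^{\gamma t-t^2/2}\,dt\le2\gamma e^{\gamma^2}f(-z).
\]
Also $f(-z)\le2\beta\nu$ and $\gamma z\le\lambda z+\lambda^2/4$. It follows that
\begin{equation}\label{self}
\E e^{-\lambda z_x'}\ge e^{-\lambda z+\lambda^2/4}-\varepsilon_u\qquad(u\ge\beta).
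\end{equation}
Apply \eqref{other} or \eqref{self} to an alternative that attains $G_u$. Since $x$ leaves the set $\{y:\beta_y\le u\}$ only if $\beta\le u<\beta+1$,
\begin{equation}\label{allu}
\E G_u'\ge G_u-\varepsilon_u-e^{-\lambda z}\mathbf 1\{\beta\le u<\beta+1\}.
\end{equation}

\emph{Step 2: a strict gain.} We claim that
\begin{equation}\label{gain}
\E G_u'\ge G_u+c\lambda^2e^{-\lambda z}-\varepsilon_u\qquad(\beta+1\le u\le2\beta).
\end{equation}
If $x$ attains $G_u$, this follows from \eqref{self}. Otherwise let $y$ attain it. Then $z_y<z\le z_y+1$ by Lemma~\ref{basic}(a). There are three cases.

If $\lambda\ge8$, then $e^{-\lambda z+\lambda^2/4}\ge G_ue^{\lambda^2/8}$, and \eqref{self} again suffices.

If $\lambda<8$ and $z\le5$, then $u\nu\ge c$. The gain in \eqref{gain} is absorbed by $\varepsilon_u$, and \eqref{allu} suffices.

Finally let $\lambda<8$ and $z>5$. Then $x$ is not top, because $\Delta_x\le\Delta_y$ and $z_y<z$ would give $s_y>s$ and $\nu_y>\nu$. So neither $Y$ nor $Y_{-y}$ can decrease in this period, and $\Delta_y'\le\Delta_y+2(Y'-Y)$ on every outcome. On the event $4\le Z\le5$ we have $z_x'\le z+\ell/B-4\le z_y-1$. Hence
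\[
G_u'\ge G_u+\lambda G_u\mathbf 1\{4\le Z\le5\}-4\lambda u(Y'-Y).
\]
Taking expectations and using $\lambda\ge\lambda^2/8$ proves \eqref{gain}.

\emph{Step 3: summation.} The range in \eqref{gain} contains $[3\beta/2,2\beta]$. Integrating \eqref{allu} and \eqref{gain} shows that the conditional drift of $\Psi$ is at least
\[
e^{-\lambda z}\big(c\lambda^2\beta^{-2}-\beta^{-3}\big)-C\lambda e^{C\lambda^2}\nu/B .
\]
Since $\lambda^2\ge4A^2/\beta$, we can fix $A$ so that the first term is at least $c\lambda^2e^{-\lambda\ell}s^2$. Sum over all periods and take expectations. As in \eqref{l2}, $\E\sum\nu\le\sqrt Q$. With $w=\lambda B\sqrt Q$ we obtain
\[
c\,e^{-\lambda\ell}w^2\le1+Ce^{C\lambda^2}w .
\]
Thus $w\le Ce^{\lambda\ell+C\lambda^2}$. The lemma follows because $\lambda\ge1/\ell$, while $\lambda\ell$ and $\lambda^2$ are both at most $C(1+\ell^2/B)$.
\end{proof}

Measurements with very small steps contribute little to $Q$, yet each uses a unit of the budget. To count them, we observe that the alternatives above any precision threshold run a KG process of their own.

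Run KG for $n$ periods and let $\tau\le n$ be a stopping time. Let $T_\tau[q,q')$ count the measurements at times $t<\tau$ with precision in $[q,q')$. Let $e(B)$ count the measurements, among all $n$, that raise a precision from below $B$ to at least $B$. Call $\tau$ \emph{$(B,\ell)$-confined} if every measurement at a time $t<\tau$ with precision at least $B$ has score at most $\ell$.

\begin{lemma}\label{band}
Let $\ell\ge2$.
\begin{enumerate}
\item[(a)] If $B'>B\ge2$ and $\tau$ is $(B,\ell)$-confined, then
\[
\E T_\tau[B,B')\le C(B'/B)^2\ell^2e^{C\ell^2/B}\big(1+\E e(B)\big).
\]
\item[(b)] If $q\ge2\ell^2$ and $\tau$ is $(q/2,\ell)$-confined, then $\E T_\tau[q,3q)\le C\ell^2(1+n/q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $S=\{y:\beta_y\ge B\}$ is constant during each of at most $1+e(B)$ epochs, which begin at stopping times. Suppose KG measures some $x\in S$. By Lemma~\ref{basic}(b), all top alternatives lie in $S$. Deleting the alternatives outside $S$ then changes no gap in $S$, so $x$ is a KG choice for the problem restricted to $S$, with the same score. Thus, within an epoch and up to time $\tau$, the restriction to $S$ is a paused KG process. Apply Lemma~\ref{key} conditionally at the start of each epoch, and sum over the epochs. Each measurement counted has step at least $1/(2B')$.

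(b) We have $\int_0^\infty e(B)\,dB=n$. So some $B\in[q/2,q]$ has $\E e(B)\le2n/q$. Apply (a) with $B'=3q$.
\end{proof}

The prior may occupy arbitrarily many bands $[q,3q)$. The next lemma shows that only about $K$ of them cost the full $\ell^2$. It is the only place where $\kappa$ is used, and its proof is in Appendix~\ref{Ahigh}.

\begin{lemma}\label{high}
Let $\ell\ge2$ and $B\ge\ell^2$, and let $\tau\le n$ be $(B,\ell)$-confined. There is a stopping time $\tau'\le\tau$ with $\Prob(\tau'<\tau)\le1/16$ and
\[
\E T_{\tau'}[2B,\infty)\le C\big(n\ell^2/B+K\ell^2+\ell\sqrt n\big).
\]
\end{lemma}

\subsection{Guarantees on the Optimality of the Knowledge Gradient Policy}\label{guarantee}

In this subsection the prior means are nonnegative and $J=J^{\KG}$. We first study the initial periods, in which no precision more than doubles.

\begin{proposition}\label{short}
Let $n=\min(N,\lfloor b_1\rfloor)$. Then $J\ge c\,\sigma_1b_1^{-1/2}\max\{(n/K)^{1/2},n^{1/4}\}$.
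\end{proposition}

\begin{proof}
If $\beta_1^0<1$, then $n=1$ and \eqref{maximal} suffices. Otherwise write $b=b_1=\beta_1^0$, so that $\sigma_1b_1^{-1/2}=1/b$. Put $\ell=2+32Jb$. By \eqref{maximal}, $\ell\le CJb$. It is therefore enough to prove that $\ell^2\ge cn/K$ and $\ell^4\ge cn$. Both are clear if $\ell^2>b/2$, so assume $\ell^2\le b/2$.

Let $\tau$ be the first time that $\Delta_1>16J$, capped at $n$. By \eqref{maximal}, $\Prob(\tau<n)\le1/8$. Before $\tau$ we have $s_1\ge1/(2b)$ and $z_1\le32Jb$. By Lemma~\ref{basic}(a), every measurement before $\tau$ has score at most $\ell$. All precisions are at least $b$, so Lemma~\ref{high} with $B=b/2$ gives
\[
3n/4\le\E\tau'\le C(K\ell^2+\ell\sqrt n).
\]
This proves the first inequality.

A measurement of $x$ before $\tau$ also satisfies $1/\beta_x\ge\nu_x\ge\nu_1\ge f(-\ell)/(2b)$. By \eqref{ftail}, its precision lies in $[b,be^{C\ell^2}]$. This range is covered by $C\ell^2$ bands $[q,3q)$ with $q\ge b$. Lemma~\ref{band}(b) gives $7n/8\le\E\tau\le C\ell^4$.
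\end{proof}

We next show that KG also collects the gain from having many alternatives.

\begin{proposition}\label{long}
$J\ge cH/\sqrt K$.
\end{proposition}

\begin{proof}
Choose $k$ with $H_k=H$, and let $m_0$ be a large universal integer. If $m_k<m_0$, then $H^2\le\sigma_k^2m_k\le m_0\sigma_1^2\min(1,N/b_1)$, and Proposition~\ref{short} applies. So assume $m=\lfloor m_k\rfloor\ge m_0$.

We choose a horizon $n\le N$ below. Let $\tau$ be the first time that at least $m/2$ of the alternatives $1,\dots,m$ have gap above $32J$, capped at $n$. By \eqref{maximal} and Markov's inequality, $\Prob(\tau<n)\le1/8$.

\emph{Case 1: $\beta_k^0<4$.} Take $n=\lfloor m/2\rfloor$ and put $s=s(\beta^0_k)\ge\sigma_k/\sqrt5$. At each time before $\tau$, some unmeasured $y\le m$ has gap at most $32J$, and its step is at least $s$. Hence $J\ge V^{\KG}\ge\frac78ns\,f(-32J/s)$. By \eqref{ftail}, this forces $J/s\ge c\sqrt{\log m}$.

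\emph{Case 2: $b=\beta_k^0\ge4$.} Take $n=\lfloor mb\rfloor$. At each time before $\tau$, fewer than $m/2$ alternatives have been measured $2b$ times or more. So some $y\le m$ has $\beta_y\le3b$ and $\Delta_y\le32J$. By Lemma~\ref{basic}(a), $\tau$ is $(b/2,\ell)$-confined with $\ell=2+128Jb$. By \eqref{maximal}, $\ell\le CJb$. Put
\[
a=\ell/\sqrt b\le CJ/\sigma_k .
\]

Few alternatives start below precision $b/2$. Indeed, if $\beta_j^0<b/2$, then $H_j\le H_k$ gives $m_j\le\sqrt{m_k}$. Since $N/b_j\ge m_k$, this means that $j=m_j\le2\sqrt m$. Consequently $e(b/2)\le2\sqrt m$, and at most $2b\sqrt m$ measurements have precision below $b/2$.

Let $B=A_1b(1+a^2)$ with $A_1\ge1$, and take $\tau'$ from Lemma~\ref{high}. Bound $T_{\tau'}[b/2,2B)$ by Lemma~\ref{band}(a), absorbing powers of $a$ into $e^{Ca^2}$. Adding the three ranges of precision gives
\[
3n/4\le\E\tau'\le2b\sqrt m+CA_1^2\,b\sqrt m\,e^{Ca^2}+C\big(n/A_1+Ka^2b+ab\sqrt m\big).
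\]
Fix the universal constant $A_1$ so that the term $Cn/A_1$ is at most $n/4$. Then
\[
m\le C\big(\sqrt m\,e^{Ca^2}+Ka^2\big).
\]
For $m_0$ large enough, it follows that $a^2\ge c\min(\log m,m/K)\ge c(\log m)/K$.
\end{proof}

\begin{theorem}\label{main}
There is a universal constant $c>0$ such that, for every $M\ge2$, every $N\ge1$, every common noise variance and every independent normal prior with nonnegative means,
\[
J^{\KG}\ge c\,\max\big\{(1+\log\kappa)^{-1/2},\,N^{-1/4}\big\}\,J^* .
\]
\end{theorem}

\begin{proof}
We have $J\ge Y^0$, and $J^*\le Y^0+CH$ by Proposition~\ref{opt}. The first term of the maximum now follows from Proposition~\ref{long}. For the second, let $n=\min(N,\lfloor b_1\rfloor)$. Since $\log(1+u)\le\min(u,\sqrt u)$,
\[
H^2\le\sigma_1^2\log(1+N/b_1)\le\sigma_1^2b_1^{-1}\sqrt{2Nn}.
\]
Proposition~\ref{short} then gives $J\ge cN^{-1/4}H$.
\end{proof}

Adding a constant to all prior means changes no decision. Taking a common mean to be zero, we obtain a guarantee for the value of information.

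\begin{corollary}\label{equal}
If the prior means are equal, then $V^{\KG}\ge cV^*$ for all $M$, $N$, $\sigma_W$ and $\sigma_1,\dots,\sigma_M$. Moreover $cH\le V^{\KG}\le V^*\le CH$.
\end{corollary}

\subsection{Identical Priors}\label{identical}

Identical priors are a common default, and they are the independent priors used in the experiments of \cite{WP}. For them the loss from looking one step ahead vanishes in large problems. The number of alternatives, the budget and the noise level may vary together in any way. In particular, $N$ may be much smaller than $M$.

\begin{theorem}\label{iid}
Let all alternatives have the same prior, with variance $\sigma^2$, and put
\[
m=\min\big\{M,\ N\min(1,\sigma^2/\sigma_W^2)\big\}.
\]
Along any sequence of such problems with $m\to\infty$, both $V^{\KG}$ and $V^*$ equal $(1+o(1))\,\sigma\sqrt{2\log m}$. In particular $V^{\KG}/V^*\to1$.
\end{theorem}

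The proof is in Appendix~\ref{Aiid}. It combines Lemma~\ref{band} with a boundary-crossing argument of the kind used for greedy sampling in \cite{BHJK20,LFH23}.

\section{Analysis of the Assumptions}

Theorem~\ref{main} loses more than a constant only when some alternative has both a lower mean and a far larger variance than another. This loss is real. A hierarchy of such alternatives can occupy KG with one small comparison after another. The construction is in Appendix~\ref{Asharp}.

\begin{theorem}\label{sharp}
There is a sequence of problems satisfying the hypotheses of Theorem~\ref{main}, with $N\to\infty$ and $\kappa\to\infty$, for which
\[
\frac{J^{\KG}}{J^*}\le C\min\Big\{\Big(\frac{\log\log\kappa}{\log\kappa}\Big)^{1/2},\ \Big(\frac{\log N}{N}\Big)^{1/4}\Big\}.
\]
\end{theorem}

Thus neither exponent in Theorem~\ref{main} can be improved. The next proposition, proved in Appendix~\ref{Aneed}, shows that common noise, independence and nonnegative means are each needed. Part (c) also shows that Corollary~\ref{equal} does not extend to arbitrary prior means.

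\begin{proposition}\label{need}
For every $N\ge2$ there are problems with all prior means zero and $V^{\KG}\le C\sqrt{(\log N)/N}\;V^*$ of each of the following kinds:
\begin{enumerate}
\item[(a)] independent normal priors with unequal noise variances;
\item[(b)] a correlated normal prior with a common noise variance.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(c)] with independent normal priors, a common noise variance, $M=4$, $N=2$ and $Y^0=0$, the ratio $J^{\KG}/J^*=V^{\KG}/V^*$ can be arbitrarily small.
\end{enumerate}
\end{proposition}

\section{Conclusion}

A finite-time guarantee for the knowledge gradient does not require diminishing returns. For independent normal priors and common noise, KG cannot spend long on close comparisons without producing value. This gives a constant fraction of the optimal value of information for equal prior means, the correct worst-case exponents for general nonnegative means, and a ratio tending to one for identical priors. We leave open the best constant in Corollary~\ref{equal}, in particular whether it is at least $1-1/e$, and the logarithmic gap between Theorems~\ref{main} and~\ref{sharp}.

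\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{opt}}\label{Aopt}

Fix a policy and let $\xi_x=\theta_x^N-\theta_x^0$. Then $V^\pi\le\E\max_x|\xi_x|$. Let $k$ be the first index with $k>N/b_k$, or $k=M+1$ if there is none.

For $x<k$ we have $\sigma_x\le H/\sqrt{\log(1+x)}$. So for $t\ge2$,
\[
\Prob\Big(\max_{x<k}|\mu_x-\theta_x^0|>tH\Big)\le2\sum_{x\ge1}(1+x)^{-t^2/2}\le C\,2^{-t^2/2}.
\]
Since $\xi_x=\E[\mu_x-\theta_x^0\mid\mathcal F^N]$, Jensen's inequality gives $\E\max_{x<k}|\xi_x|\le CH$.

Suppose now that $k\le M$, and put $u=N/b_k=m_k$. For $x\ge k$, let $v_x$ be the sum of the squared steps of the measurements of $x$. Then $v_x\le\sigma_k^2$ and $\sum_{x\ge k}v_x\le\sigma_k^2u$. If $u\le1$, then $\E\max_{x\ge k}|\xi_x|\le\sigma_k\sqrt u\le2H_k$. For larger $u$, note that $\cosh(\lambda\xi_x)e^{-\lambda^2v_x/2}$ is the final value of a martingale with mean one. Hence
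\[
\E\big[(\cosh(\lambda\xi_x)-1)e^{-\lambda^2v_x/2}\big]=\E\big[1-e^{-\lambda^2v_x/2}\big]\le\lambda^2\,\E v_x/2 .
\]
Take $\lambda=t/\sigma_k$, sum over $x\ge k$, and use Jensen's inequality:
\begin{equation}\label{cosh}
\cosh\Big(\frac t{\sigma_k}\E\max_{x\ge k}|\xi_x|\Big)\le1+\frac{t^2}2\,u\,e^{t^2/2}\qquad(t>0).
\end{equation}
For $t^2=\log(1+u)\ge\log2$, the right side is at most $e^{2t^2}$. So $\E\max_{x\ge k}|\xi_x|\le3\sigma_kt=3H_k$. \qed

\subsection{Proof of Lemma \ref{high}}\label{Ahigh}

Let $P=\max(n,2B)$. Let $p_1$ be the smallest prior precision that is at least $P$, and let $p_{r+1}$ be the smallest that is at least $2p_r$, for as long as these exist. Choose an alternative $y_r$ with prior precision $p_r$. During the $n$ periods, every precision lies below $2P$ or in one of the bands $[p_r,3p_r)$.

The range $[2B,2P)$ is covered by at most $2+\log_2^+(n/\ell^2)$ bands $[q,3q)$ with $q=2B,4B,\dots$. Since $\ell^2\log^+(n/\ell^2)\le2\ell\sqrt n$, Lemma~\ref{band}(b) gives
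\[
\E T_\tau[2B,2P)\le C\big(\ell^2+\ell\sqrt n+n\ell^2/B\big).
\]

For the other bands, define the martingales $U_y=\beta_y^0(\theta_y-\theta_y^0)$. A measurement changes only one of them, with conditional variance at most $1$. Let $D_j$ be the set of indices $i$ with $2^j\le i<2^{j+1}$ for which $y_i$ exists, and put
\[
\Xi=\sum_yU_y^2+\sum_{j\ge0}\Big(\sum_{i\in D_j}U_{y_i}\Big)^2 .
\]
This is a nonnegative submartingale with mean at most $2n$ at time $n$. Let $\tau'$ be the smaller of $\tau$ and the first time that $\Xi>32n$. By Doob's inequality, $\Prob(\tau'<\tau)\le1/16$.

Let $K'=\lceil\log_2\kappa\rceil+3$ and $r>K'$. Suppose that $x$ is measured before $\tau'$ with $\beta_x\ge p_r/2$. We claim that
\begin{equation}\label{decay}
\max(z_x,2)\le\frac{384\sqrt n}{r-K'} .
\end{equation}
Let $i\le r-K'$, so that $n\le p_i\le p_r/(8\kappa)$. Then $s_{y_i}\ge1/(2p_i)\ge2s_x$. By Lemma~\ref{basic}, $y_i$ is not top and $z_{y_i}\ge z_x$. Convexity of $f$ and $\nu_{y_i}\le\nu_x$ give
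\[
f(0)-z_{y_i}/2\le f(-z_{y_i})\le f(0)/2,
\]
so $z_{y_i}\ge f(0)>1/3$. Together these bounds give $z_{y_i}\ge\max(z_x,2)/6$.

Let $w$ have the largest posterior mean. By Lemma~\ref{basic}(b), $\beta_w\ge p_r/2$, so $\beta_w^0\ge p_r/4>\kappa p_i$. By the definition of $\kappa$, $\theta_w^0\le\theta_{y_i}^0$. Therefore
\[
z_{y_i}\le2p_i(\theta_w-\theta_{y_i})\le8(p_i/p_r)|U_w|-2U_{y_i}.
\]
Take the largest $j$ with $2^{j+1}-1\le r-K'$. Then $|D_j|\ge(r-K')/4$ and $\sum_{i\in D_j}p_i/p_r\le1/4$. Summing over $i\in D_j$ yields
\[
\frac{r-K'}{24}\max(z_x,2)\le2|U_w|+2\Big|\sum_{i\in D_j}U_{y_i}\Big|\le2\sqrt{2\Xi}\le16\sqrt n,
\]
which is \eqref{decay}.

Put $\ell_r=\ell$ for $r\le K'$, and $\ell_r=\min\{\ell,384\sqrt n/(r-K')\}$ for $r>K'$. If $\ell_r<2$, then $T_{\tau'}[p_r,3p_r)=0$ by \eqref{decay}. Otherwise $\tau'$ is $(p_r/2,\ell_r)$-confined, and Lemma~\ref{band}(b) gives $\E T_{\tau'}[p_r,3p_r)\le C\ell_r^2$. Finally, $\sum_r\ell_r^2\le K'\ell^2+C\ell\sqrt n$. \qed

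\subsection{Proof of Theorem \ref{iid}}\label{Aiid}

Take $\sigma_W=1$ and prior mean zero. Put $\beta=\sigma^{-2}$ and $b=\max(1,\beta)$, so that $m=\min(M,N/b)$.

If $m=M$, then $V^*\le\E\max_x\mu_x\le\sigma\sqrt{2\log m}$. If $m=N/b$, the derivation of \eqref{cosh} applies to all alternatives together with $u=m$, and $t=\sqrt{2\log m}$ gives $V^*\le(1+o(1))\sigma\sqrt{2\log m}$.

Fix $\epsilon\in(0,1)$, and put $a=\sqrt{2(1-\epsilon)\log m}$ and $h=a\sigma$. It remains to show that $V^{\KG}\ge(1-o(1))h$.

Suppose first that $\beta<1/a$, so that $s=s(\beta)=(1-o(1))\sigma$. At each time $t\le m-2$, two alternatives are still unmeasured, and their gap is $Y^t$. Since $\E Y^t\le V^{\KG}$, Jensen's inequality gives $V^{\KG}\ge(m-2)s\,f(-V^{\KG}/s)$. But $(m-2)f(-a)=m^{\epsilon+o(1)}>a$, so $V^{\KG}\ge as$.

From now on $\beta\ge1/a$. Then $\beta\le b\le a\beta$ and $\sigma\le\sqrt a$.

\emph{Step 1: two good alternatives.} Unmeasured alternatives are exchangeable, so after relabeling we may assume that they are first measured in the order $1,2,\dots$. Draw all observations in advance. If $S_j$ is the sum of the first $j$ observations of an alternative, its posterior mean after them is $S_j/(\beta+j)$.

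Let $m'=m^{1-\epsilon/2}$. If $M\ge m'\sqrt b$, put $d=0$ and $M'=\lceil m'\sqrt b\rceil$. Otherwise put $d=m'\sqrt b/M$ and $M'=M$. In both cases
\[
d\le\sqrt b,\qquad m'\sqrt b\le M'(1+d)\le2m'\sqrt b .
\]
Call an alternative \emph{good} if $S_j>(h+1/\beta)j-d$ for all $j\ge1$.

The event $\mu_x\ge h+1/\beta+\sigma$ has probability at least $\Phi(-a-\sqrt a-1)=m^{-1+\epsilon+o(1)}$. Given such a value of $\mu_x$, the walk $S_j-(h+1/\beta)j$ has drift at least $\sigma\ge b^{-1/2}$. Its first step exceeds $1$ with probability at least $\Phi(-1)$. By the exponential martingale inequality, it then stays above $-d$ forever with probability at least $1-e^{-2\sigma(1+d)}\ge c(1+d)/\sqrt b$. So the number of good alternatives among the first $M'$ is binomial with mean at least $m^{\epsilon/2+o(1)}$. The event $\mathcal G$ that there are at least two has probability $1-o(1)$.

\emph{Step 2: the behavior of KG on $\mathcal G$ while $Y<h$.} Of two good alternatives among the first $M'$, at least one, say $g$, has $\Delta_g=Y-\theta_g$. Suppose it has been measured $j$ times. Put $r_j=1/s(\beta+j)$ and $w_j=r_j/(\beta+j)$. The $w_j$ are decreasing and at least $1$, so $r_j-r_0\le w_jj$. For $j\ge1$, goodness gives
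\[
w_jS_j>h(r_j-r_0)+\log(1+j/\beta)-w_0d .
\]
Now $z_g=r_jY-w_jS_j$ and $Y<h$. By Lemma~\ref{basic}(a), the measured alternative $x$ satisfies
\begin{equation}\label{cross}
z_x\le z_g+\log(1+j/\beta)\le r_0(Y+d/\beta).
\end{equation}
This also holds for $j=0$, and the last inequality is strict for $j\ge1$. There are three consequences.
\begin{enumerate}
\item[(i)] $z_x\le r_0h+w_0d\le\ell$, where $\ell=3a\sqrt b$.
\item[(ii)] $\theta_x\ge Y-\Delta_x\ge Y-z_x/r_0\ge-d/\beta$.
\item[(iii)] $x\le M'$. Indeed, if $M'<M$ then $d=0$. Once the first $M'$ alternatives have been measured, $j\ge1$ and $\theta_g>0$. An unmeasured alternative then has score $r_0Y$, which the strict form of \eqref{cross} excludes.
\end{enumerate}

\emph{Step 3: counting measurements.} Let $\tau$ be the first time that $Y\ge h$ or the chosen alternative has score above $\ell$, capped at $n=\lfloor mb\rfloor\le N$. Put $B=a\ell^2$. The precisions between $2B$ and $\beta+n$ are covered by $O(\log m)$ bands with $q=2B,4B,\dots$. By Lemma~\ref{band}(b),
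\[
\E T_\tau[2B,\infty)\le C(\ell^2\log m+n/a)=o(n).
\]

Each alternative receives at most $n_1=\lceil2B\rceil$ measurements of precision below $2B$. For one alternative, consider the martingale $X_j=S_j/(\beta+j)$. Let $R$ be its first exit time from $[-d/\beta,\sigma]$, capped at $n_1$. By (ii), on $\mathcal G$ the alternative receives at most $R+n_1\mathbf 1\{X_R>\sigma\}$ such measurements before $\tau$.

Given an exit through either endpoint, the overshoot is stochastically smaller than $s(\beta)|Z|$. With $\eta=(1+d)/\beta$, this gives $\E(X_R^-)^2\le\eta^2$ and $\E X_R^+=\E X_R^-\le\eta$. Hence $\Prob(X_R>\sigma)\le\eta/\sigma$. Since $s(\beta)\le\sigma$, we also get $\E(X_R^+)^2\le\sigma\eta+4\sigma^2\Prob(X_R>\sigma)\le5\sigma\eta$. Therefore
\[
s(\beta+n_1)^2\,\E R\le\E X_R^2\le\eta^2+5\sigma\eta .
\]
Both $\beta$ and $n_1$ equal $b\,m^{o(1)}$, and $\eta\le2\sqrt a\,\sigma$. So $\E R+n_1\Prob(X_R>\sigma)\le(1+d)\sqrt b\,m^{o(1)}$. By (iii),
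\[
\E\big[T_\tau[0,2B)\,\mathbf 1_{\mathcal G}\big]\le M'(1+d)\sqrt b\,m^{o(1)}\le b\,m^{1-\epsilon/2+o(1)}=o(n).
\]

It follows that $\Prob(\mathcal G,\ \tau=n)=o(1)$. By (i), on $\mathcal G$ the inequality $\tau<n$ implies $Y^\tau\ge h$. Since $Y$ is a submartingale and $Y\ge\theta_1$,
\[
V^{\KG}\ge\E Y^\tau\ge h\,\Prob(Y^\tau\ge h)-\E|\theta_1^\tau|\ge(1-o(1))h-\sigma .
\]
As $\sigma=o(h)$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{Asharp}

Let $L$ be large, $D=\lfloor L^2/\log L\rfloor$ and $N=\lfloor DL^2/10\rfloor$. There are levels $j=0,\dots,D$, each with $N+2$ alternatives. In this proof $s_j$ denotes the initial step at level $j$. We choose the prior precisions so that
\[
s_j=L^{4(j-D)}s(N).
\]
The prior mean at level $j$ is $-L_js_j$, where $L_0=0$ and $L_j=(L^2+10j\log L)^{1/2}\in[L,4L]$ for $j\ge1$. We shift the means at the end. Then $\log\kappa$ is of order $L^2$. Level $0$ always has an unmeasured alternative, so $Y\ge0$.

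Suppose that $Y\le s_j/L$ for some $j\ge1$. An unmeasured alternative at level $j$ has score at most $L_j+1/L$, and one at level $i>j$ has score at least $L_i$. We have $(L_j+1/L)^2\le L_j^2+9$. By \eqref{ftail}, the ratio of their KG values is at most
\[
\frac{s_if(-L_i)}{s_jf(-L_j-1/L)}\le L^{4(i-j)}e^{9/2}L^{-5(i-j)}<1 .
\]
Let $\tau_0=0$, and for $j\ge1$ let $\tau_j$ be the first time that $Y>s_j/L$. We have shown that no level above $j\ge1$ is measured before $\tau_j$.

For $x$ at level $j$, put $X_x=(\theta_x-\theta_x^0)/s_j$. The sum of $X_x^2$ over any fixed set is a submartingale with drift at most $1$ per period. Let $\zeta$ be the first time that the sum over all $x$ exceeds $L^6$, capped at $N$. By Doob's inequality, $\Prob(\zeta<N)\le L^{-2}$.

Before $\zeta$, the posterior means at levels below $j$ are at most $L^3s_{j-1}=s_j/L$. So if $\tau_j<\zeta$, some $x$ at level $j$ has $\theta_x>0$, and hence $X_x>L$, at time $\tau_j$. Level $j$ is still unmeasured at time $\tau_{j-1}$. Doob's inequality for the sum over level $j$ therefore gives
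\[
\Prob\big(\tau_j<\zeta,\ \tau_j-\tau_{j-1}\le L^2/2\ \big|\ \mathcal F^{\tau_{j-1}\wedge\zeta}\big)\le1/2 .
\]
If $\tau_{D-1}<\zeta$, then all but at most $2N/L^2\le D/5$ of these events, for $j=1,\dots,D-1$, occur. By Azuma's inequality this has probability at most $e^{-cD}$. Hence level $D$ is ever measured with probability at most $2L^{-2}$, and \eqref{l2} gives
\[
V^{\KG}\le\big(Ns_{D-1}^2+2L^{-2}Ns_D^2\big)^{1/2}\le2Ls_D .
\]

Now add $L_Ds_D$ to all prior means, which makes them nonnegative. Then $J^{\KG}\le6Ls_D\le6L/N$. An alternative at level $D$ has prior variance $1/N$, and measuring it $N$ times shows that $J^*\ge f(0)/\sqrt{2N}$. Thus
\[
J^{\KG}/J^*\le CL/\sqrt N\le C\sqrt{\log L}/L .
\]
This has the order of each of the two terms in the theorem. \qed

\subsection{Proof of Proposition \ref{need}}\label{Aneed}

In (a) and (b), KG again maximizes the expected one-step increase of $Y$. Both examples contain an independent alternative $0$ with prior $\mathcal N(0,1/N)$ and unit noise variance. Its step is below $1/N$. Measuring it $N$ times gives $V^*\ge f(0)/\sqrt{2N}$, so it suffices to show that $V^{\KG}\le C\sqrt{\log N}/N$.

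(a) Add $N+2$ alternatives with prior mean zero whose prior variance and noise variance both equal $2/N^2$. Their initial step is $1/N$. While alternative $0$ is unmeasured, an unmeasured added alternative has the same gap and a larger step. So alternative $0$ is never measured, and $V^{\KG}\le\E\max_{x\ne0}\mu_x^+\le C\sqrt{\log N}/N$.

(b) Add alternatives $\mu_u=\langle u,\xi\rangle$ with unit noise variance, where $\xi\sim\mathcal N(0,N^{-2}I_2)$. Here $u$ ranges over the vertices of a regular polygon inscribed in the unit circle, with a large even number of vertices. Let $w$ and $\Gamma$ be the posterior mean and covariance of $\xi$. The eigenvalues of $\Gamma$ lie in $[N^{-2}/2,N^{-2}]$. Measuring $u$ moves $w$ by $Z$ times the vector $\Gamma u/\sqrt{1+u^\top\Gamma u}$, whose length lies in $[N^{-2}/4,N^{-2}]$. By Doob's inequality, the event $\mathcal G$ that $|w|\le1/N$ at all times has probability at least $1-1/N$.

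Suppose that $|w|\le1/N$ and $\theta_0\le0$. If all unit vectors were available, we would have $Y=|w|$, and a vector $u$ with $\Gamma u\perp w$ would have KG value at least
\[
\E\sqrt{|w|^2+N^{-4}Z^2/16}-|w|\ge cN^{-3}.
\]
Passing to a polygon with side length $\delta$ changes this bound by $O(\delta)$, uniformly over these states. So it holds with a smaller $c$ for a fine enough polygon. In such a state, alternative $0$ is measured only if $N^{-1}f(-N|\theta_0|)\ge cN^{-3}$, which requires $|\theta_0|\le C\sqrt{\log N}/N$.

Hence $(\theta_0^N)^-\le(C\sqrt{\log N}+\max_n|Z^n|)/N$ on $\mathcal G$. By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes at most $1/N$ to $\E(\theta_0^N)^-$. Since $\theta_0^N$ has mean zero,
\[
V^{\KG}\le\E(\theta_0^N)^++\E|w|=\E(\theta_0^N)^-+\E|w|\le C\sqrt{\log N}/N .
\]

(c) For $a>0$ put $v_1=\sqrt{1/2}\,f(-a\sqrt2)$ and $v_2=\sqrt{2/3}\,f(-a\sqrt{3/2})$, and let $\delta>0$ be small. Alternative $1$ has prior mean $0$ and precision $1/\delta$. Alternative $2$ has prior mean $-a$ and precision $1$. Its KG value is $v_1$, and measuring it twice shows that $V^*\ge v_2$. Alternatives $3$ and $4$ have precision $\delta$ and a negative prior mean chosen so that their KG value is $2v_1$.

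For small $\delta$, KG begins with one of the last two, say $3$. Afterwards $\nu_1\le\delta$, $\nu_2\le v_1$ and $\nu_4\le2v_1$. The expectation of $\nu_3$ is the value of two measurements of alternative $3$ minus the value of one. This is at most
\[
f(0)\Big(\sqrt{\tfrac1\delta-\tfrac1{\delta+2}}-\sqrt{\tfrac1\delta-\tfrac1{\delta+1}}\Big),
\]
which tends to $0$ with $\delta$. So $V^{\KG}\le6v_1$ for small $\delta$. By \eqref{ftail}, $v_1/v_2\to0$ as $a\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem{BHJK20} M. Bayati, N. Hamidi, R. Johari and K. Khosravi, \emph{Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms}, in Advances in Neural Information Processing Systems, 2020.

\bibitem{FP10} P. I. Frazier and W. B. Powell, \emph{Paradoxes in learning and the marginal value of information}, Decision Analysis, 7 (2010), pp.~378--403.

\bibitem{FPD08} P. I. Frazier, W. B. Powell and S. Dayanik, \emph{A knowledge-gradient policy for sequential information collection}, SIAM J. Control Optim., 47 (2008), pp.~2410--2439.

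\bibitem{FPD09} P. I. Frazier, W. B. Powell and S. Dayanik, \emph{The knowledge-gradient policy for correlated normal beliefs}, INFORMS J. Comput., 21 (2009), pp.~599--613.

\bibitem{GK11} D. Golovin and A. Krause, \emph{Adaptive submodularity: theory and applications in active learning and stochastic optimization}, J. Artificial Intelligence Res., 42 (2011), pp.~427--486.

\bibitem{G26} S. Guha, \emph{Budgeted Bayesian bandits for future utilization}, arXiv:2610.24156, 2026.

\bibitem{GM13} S. Guha and K. Munagala, \emph{Approximation algorithms for Bayesian multi-armed bandit problems}, arXiv:1306.3525, 2013.

\bibitem{GM96} S. S. Gupta and K. J. Miescke, \emph{Bayesian look ahead one-stage sampling allocations for selection of the best population}, J. Statist. Plann. Inference, 54 (1996), pp.~229--244.

\bibitem{LG22} Y. Li and S. Gao, \emph{On the finite-time performance of the knowledge gradient algorithm}, in International Conference on Machine Learning, 2022.

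\bibitem{LFH23} Z. Li, W. Fan and L. J. Hong, \emph{The (surprising) sample optimality of greedy procedures for large-scale ranking and selection}, arXiv:2303.02951, 2023.

\bibitem{NWF78} G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, \emph{An analysis of approximations for maximizing submodular set functions I}, Math. Programming, 14 (1978), pp.~265--294.

\bibitem{R16} I. O. Ryzhov, \emph{On the convergence rates of expected improvement methods}, Oper. Res., 64 (2016), pp.~1515--1528.

\bibitem{WP} Y. Wang and W. B. Powell, \emph{Finite-time analysis for the knowledge-gradient policy}, SIAM J. Control Optim., 56 (2018), pp.~1105--1129; arXiv:1606.04624.

\end{thebibliography}

\end{document}
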